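# Linear versus Nonlinear State Feedback in Discrete-Time Backward Stochastic Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the best state feedback for a discrete-time backward stochastic linear quadratic (BSLQ) problem is linear. The system is homogeneous, the weights are positive definite, and the scalar noise is independent and identically distributed. A feedback is a deterministic function of the two conditional expectations in the state equation, and it is judged by its worst cost over terminal states of unit mean square. We show that nonlinear feedback can be exponentially better than linear feedback, and we find the exact largest rate for every noise law. In dimension $n$ and over $N$ steps, linear feedback loses at most a factor $\sqrt n\,\kappa^N$, where $\kappa$ is a noncommutative Khintchine constant of the noise law. For every $1<\lambda<\kappa$ there is a time-invariant system on which nonlinear feedback has cost bounded in $N$, while every linear feedback costs at least $\lambda^N$. Moreover $\sqrt2\le\kappa\le2$, and $\kappa=2$ exactly when the noise takes two values. A four-dimensional example exhibits an exponential gap with an explicit saturating feedback.

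## 1. Introduction

In classical linear quadratic control, nothing is lost by using linear feedback. This remains true for the standard worst-case quadratic criterion on linear time-invariant plants (Khargonekar and Poolla, 1986). It can fail under nonclassical information (Witsenhausen, 1968), under model uncertainty (Blanchini and Megretski, 1999; Shakouri et al., 2026), and under multiplicative observation noise (Ding et al., 2019).

Backward stochastic control starts from a prescribed random terminal state (Pardoux and Peng, 1990). The continuous-time BSLQ problem was solved by Lim and Zhou (2001), and for indefinite weights by Sun et al. (2023). Hu et al. (2026) formulate a discrete-time version whose dynamics involve $\mathbb E_{k-1}[y_{k+1}]$ and $\mathbb E_{k-1}[y_{k+1}\omega_k]$.

Hu et al. describe their control as a state feedback, but its argument is the adjoint process. That process starts from $G_0y_0$, so it depends on the terminal state in every scenario, including those already ruled out. Their change of control variables suggests a stricter notion, in which the control is a function of the two conditional expectations themselves. One such law can be applied to every terminal state. We ask what cost it can guarantee, and whether the best law is linear.

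Our setting differs from earlier work in three ways.

1. Lim and Zhou (2001), Sun et al. (2023) and Hu et al. (2026) optimize for a given terminal state. We seek one law for all terminal states.
2. Zuo (2026) studies stabilization of backward-structured systems run forward in time, with the martingale coefficient as an additional input. Here the terminal state determines that coefficient.
3. The separations cited above involve unknown dynamics or noisy observations. Here the coefficients are known, the arguments of the feedback are exact, and the largest exponential rate of separation is determined.

For the homogeneous problem with positive definite weights and i.i.d. noise, the contributions are the following.

1. A cost level can be guaranteed exactly when a dual inequality has a solution in squared seminorms. Linear feedback corresponds to quadratic solutions (Theorem 1).
2. Linear feedback loses at most a factor $\sqrt n\,\kappa^N$, and the base $\kappa$ is optimal over all dimensions, for each noise law (Theorems 3 and 4).
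3. The constant satisfies $\sqrt2\le\kappa\le2$, with $\kappa=2$ exactly for two-point noise (Theorem 2). In particular, exponential gaps occur for Gaussian noise.

We have not found these results in the literature. Several tools are borrowed. Theorem 1 adapts the storage functions of Willems (1972). The norm defining $\kappa$, its Schur test and its interpolation bound come from the operator Hilbert space of Pisier (1996). The duality between Khintchine inequalities and matrix moment problems is used as in Lust-Piquard and Pisier (1991) and Haagerup and Musat (2007). The examples rest on nearly Euclidean sections of the kind discovered by Kashin (1977).

Section 2 states the problem, and Section 3 represents the guaranteed cost. Section 4 proves the sharp comparison. Section 5 gives an example, and Section 6 concludes.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. The symbol $\dagger$ denotes the Moore–Penrose inverse. We put $\mathcal T=\{0,\dots,N-1\}$, $\mathcal F_k=\sigma(\omega_0,\dots,\omega_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, with $\mathcal F_{-1}$ trivial.

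## 2. Problem Statement

Write $\bar y_k=\mathbb E_{k-1}[y_{k+1}]$ and $z_k=\mathbb E_{k-1}[y_{k+1}\omega_k]$. The state equation is

$$y_k=A_k\bar y_k+B_ku_k+C_kz_k\quad(k\in\mathcal T),\qquad y_N=\xi. \tag{1}$$

Here $\xi\in L^2(\mathcal F_{N-1};\mathbb R^n)$, $u_k\in L^2(\mathcal F_{k-1};\mathbb R^m)$, and the matrices are deterministic. The cost is

$$\mathcal J(\xi;u)=\tfrac12\,\mathbb E\Big[\langle G_0y_0,y_0\rangle+\sum_{k\in\mathcal T}\ell_k\Big],$$

where $\ell_k=\langle Q_k\bar y_k,\bar y_k\rangle+2\langle S_k\bar y_k,u_k\rangle+\langle R_ku_k,u_k\rangle$.

**Assumption 1.** The $\omega_k$ are independent copies of a real random variable $\omega$ with mean zero and variance one.

**Assumption 2.** $G_0>0$, $R_k>0$ and $Q_k-S_k^\top R_k^{-1}S_k>0$ for $k\in\mathcal T$.

A *state feedback* is a sequence of deterministic Borel maps $\phi_k:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ of at most linear growth, applied as

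$$u_k=\phi_k(\bar y_k,z_k).$$

The closed loop is an explicit backward recursion with a square-integrable solution. The feedback *guarantees* $\gamma$ if $2\mathcal J(\xi;u)\le\gamma\,\mathbb E|\xi|^2$ for all $\xi$. It may depend on the horizon. Laws that depend separately on past noise values are outside this class.

**Problem.** Compare the following three numbers:

- $\gamma_{\rm sf}$, the infimum of the levels guaranteed by state feedback;
- $\gamma_{\rm lin}$, the same infimum over linear maps $\phi_k$;
- the open-loop level $\gamma_{\rm ol}=\sup_{\xi\ne0}\inf_u 2\mathcal J(\xi;u)/\mathbb E|\xi|^2$.

Clearly $0<\gamma_{\rm ol}\le\gamma_{\rm sf}\le\gamma_{\rm lin}<\infty$. The substitution $u_k=\tilde u_k-R_k^{-1}S_k\bar y_k$ preserves all three classes of controls and removes the cross term. We therefore take $S_k=0$ from now on.

**Remark 1.** We do not use the Riccati formulas of Hu et al. (2026), whose recursion lacks a term in $C_k$. For example, take scalar data $N=2$, $A=Q=S=0$, $B=C=R=G_0=1$ and $\xi=\omega_0\omega_1$. Their value formula gives $1/3$, whereas $u_0=-1/3$, $u_1=-\omega_0/3$ costs $1/6$.

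## 3. Representation of the Guaranteed Cost and the Feedback

Put $W_k=B_kR_k^{-1}B_k^\top$ and

$$\hat A_k=(A_k^\top\ \ I),\quad \hat C_k=(C_k^\top\ \ 0),\quad \hat I=(I\ \ 0),\quad \hat W_k=\operatorname{diag}(W_k,Q_k^{-1}).$$

For functions $p_0,\dots,p_N$ on $\mathbb R^n$, consider the following inequalities, for all $k\in\mathcal T$ and $\zeta=(x,v)\in\mathbb R^{2n}$:

$$\begin{aligned}
&p_0(x)\le\langle G_0^{-1}x,x\rangle,\qquad p_N(x)\ge|x|^2/\gamma,\\
&\mathbb E\,p_{k+1}\big((\hat A_k+\omega\hat C_k)\zeta\big)\le p_k(x)+\langle\hat W_k\zeta,\zeta\rangle .
\end{aligned}\tag{2}$$

### 3.1. Necessary and Sufficient Conditions

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma>0$.*

*(i) Some state feedback guarantees $\gamma$ if and only if (2) has a solution in which every $p_k$ is a squared seminorm.*

*(ii) Some linear feedback guarantees $\gamma$ if and only if (2) has a solution $p_k(x)=\langle P_kx,x\rangle$ with $P_k\ge0$. In that case one may take*
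$$u_k=-R_k^{-1}B_k^\top(P_k+W_k)^\dagger(A_k\bar y_k+C_kz_k).$$

**Proof. (Necessity)** Fix a feedback that guarantees $\gamma$. Let $\mathscr X_k$ consist of the terminal states depending only on $\omega_k,\dots,\omega_{N-1}$, with $\mathscr X_N=\mathbb R^n$. For $\xi\in\mathscr X_k$, the closed-loop state $y_k$ is deterministic. Define

$$\tilde p_k(x)=\sup_{\xi\in\mathscr X_k}\Big\{2\langle x,y_k\rangle+\mathbb E\sum_{j\ge k}\ell_j-\gamma\,\mathbb E|\xi|^2\Big\}. \tag{3}$$

This function is convex. It is nonnegative, because the guarantee forces the closed loop for $\xi=0$ to vanish. The guarantee also gives $\tilde p_0(x)\le\langle G_0^{-1}x,x\rangle$, and $\tilde p_N(x)=|x|^2/\gamma$ by definition.

Completing squares in $u_k$ and $\bar y_k$ gives, for $\xi\in\mathscr X_k$,

$$2\langle x,y_k\rangle+\ell_k\ge2\,\mathbb E\big\langle(\hat A_k+\omega_k\hat C_k)\zeta,y_{k+1}\big\rangle-\langle\hat W_k\zeta,\zeta\rangle .$$

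Take $\xi^1,\dots,\xi^r\in\mathscr X_{k+1}$, and let $\alpha_1,\dots,\alpha_r$ be their affine functions in the definition of $\tilde p_{k+1}$. Choose a Borel index $i(\omega_k)$ maximizing $\alpha_i((\hat A_k+\omega_k\hat C_k)\zeta)$, and put $\xi=\xi^{i(\omega_k)}$. From time $k+1$ on, its closed loop is that of the selected $\xi^i$. By independence,

$$\tilde p_k(x)+\langle\hat W_k\zeta,\zeta\rangle\ge\mathbb E\max_{i\le r}\alpha_i\big((\hat A_k+\omega\hat C_k)\zeta\big).$$

The function $\tilde p_{k+1}$ is the supremum of countably many such affine functions, so monotone convergence gives (2). Setting $x=0$ shows inductively that $\tilde p_{k+1}(v)\le\langle Q_k^{-1}v,v\rangle$.

To obtain homogeneity, consider

$$\frac1{2T}\int_0^Te^{-2s}\big[\tilde p_k(e^sx)+\tilde p_k(-e^sx)\big]\,ds .$$

These functions are convex, satisfy (2), and obey a common quadratic bound. Along some sequence $T\to\infty$ they converge locally uniformly. The limits satisfy (2) by dominated convergence. They are nonnegative, convex, even and homogeneous of degree two, so they are squared seminorms.

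For a linear feedback, (3) has the form $\sup_\xi\{2\langle x,\mathcal Y\xi\rangle-\mathfrak q(\xi)\}$, with $\mathcal Y$ linear and $\mathfrak q$ quadratic. Finiteness forces $\mathfrak q\ge0$. The supremum is then the squared norm of the functional $\langle x,\mathcal Y\,\cdot\,\rangle$ for the semi-inner product of $\mathfrak q$. It is therefore a quadratic form in $x$.

**(Sufficiency)** Put $h_k(y)=\sup_x\{2\langle x,y\rangle-p_k(x)\}$. Then $h_0(y)\ge\langle G_0y,y\rangle$ and $h_N(y)\le\gamma|y|^2$. By Fenchel duality,

$$\begin{aligned}f_k(w)&:=\sup_x\{2\langle x,w\rangle-p_k(x)-\langle W_kx,x\rangle\}\\&\;=\min_u\{h_k(w+B_ku)+\langle R_ku,u\rangle\}.\end{aligned}$$

The function $f_k$ is a squared norm on a subspace and is infinite elsewhere. On that subspace the minimizer $\mu_k(w)$ is unique, continuous and of linear growth. Extend it by zero, and use $u_k=\mu_k(w_k)$ with $w_k=A_k\bar y_k+C_kz_k$.

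For each $\zeta$, the definition of $h_{k+1}$ and (2) give

$$\mathbb E_{k-1}h_{k+1}(y_{k+1})\ge2\langle x,w_k\rangle+2\langle v,\bar y_k\rangle-p_k(x)-\langle\hat W_k\zeta,\zeta\rangle .$$

The supremum of the right side over rational $\zeta$ is $f_k(w_k)+\langle Q_k\bar y_k,\bar y_k\rangle$. Backward induction now shows that $f_k(w_k)$ is almost surely finite and that

$$h_k(y_k)+\ell_k\le\mathbb E_{k-1}h_{k+1}(y_{k+1}).$$

Taking expectations and summing proves the guarantee. For quadratic $p_k$, the minimizer on the range of $P_k+W_k$ is the linear map in (ii). Its values off that range are never used. ∎

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\frac1{\gamma_{\rm lin}}=\min\Big\{\operatorname{tr}(G_0^{-1}X_0)+\sum_{k\in\mathcal T}\operatorname{tr}(\hat W_k\Lambda_k)\Big\}. \tag{4}$$

*The minimum is over $\Lambda_k\ge0$ and $X_N\ge0$ such that $\operatorname{tr}X_N=1$ and, for $k\in\mathcal T$,*

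$$X_k=\hat I\Lambda_k\hat I^\top,\qquad X_{k+1}\le\hat A_k\Lambda_k\hat A_k^\top+\hat C_k\Lambda_k\hat C_k^\top .$$

**Proof.** By Theorem 1(ii), $1/\gamma_{\rm lin}$ is the supremum of $t$ subject to $P_0=G_0^{-1}$, $P_k\ge0$, $P_N\ge tI$ and

$$\hat A_k^\top P_{k+1}\hat A_k+\hat C_k^\top P_{k+1}\hat C_k\le\hat I^\top P_k\hat I+\hat W_k .$$

This semidefinite program is strictly feasible: take $t=0$ and $P_k=\varepsilon^kI$ for $k\ge1$, with $\varepsilon$ small. Its dual is (4), so strong duality holds and the minimum is attained. ∎

### 3.2. Comparison with Open-Loop Control

The gap between open-loop control and feedback can grow at any exponential rate. Thus the open-loop theory does not determine $\gamma_{\rm sf}$.

**Proposition 1.** *Let Assumption 1 hold, with $N\ge2$ and $t>0$. Take $G_0$, $Q_k$, $R_k$ to be identity matrices, and*

$$A=t\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad C=t\begin{pmatrix}1&-1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

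*Then $\gamma_{\rm ol}\le1+20t^2$ and $\gamma_{\rm sf}\ge(2t^2)^N$.*

**Proof.** Write $y_{N-1}=(a,u_{N-1})$. Bessel's inequality gives $\mathbb Ea^2\le4t^2\mathbb E|\xi|^2$. Choose $u_{N-1}=-\mathbb E_{N-3}[a(1+\omega_{N-2})]$, and let the other controls vanish. Then $y_k=0$ for $k\le N-2$, and $\mathbb Eu_{N-1}^2\le2\mathbb Ea^2$. This gives the first bound.

Let $x=(1,0)^\top$. Then $B^\top x=0$ and $tx=\mathbb E[\tfrac{1+\omega}2(A+\omega C)^\top x]$. For squared seminorms satisfying (2), the triangle and Cauchy–Schwarz inequalities give $t^2p_{k+1}(x)\le\tfrac12p_k(x)$. Hence $1/\gamma\le(2t^2)^{-N}$. ∎

## 4. The Sharp Gap between Linear and Nonlinear Feedback

This section defines the constant $\kappa$, proves the upper bound, and constructs systems that approach it.

### 4.1. The Noise Constant

For finite tuples $F=(F_w)$ and $Z=(Z_w)$ of real $a\times b$ matrices, put

$$\langle F,Z\rangle=\sum_w\operatorname{tr}(F_w^\top Z_w),\qquad \|Z\|_\circ=\Big\|\sum_wZ_w\otimes Z_w\Big\|^{1/2},\qquad \|F\|_*=\sup_{\|Z\|_\circ\le1}\langle F,Z\rangle .$$

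Define

$$\kappa=\sup\frac{\|(F_0,F_1)\|_*^2}{\mathbb E\|F_0+\omega F_1\|_1^2}, \tag{5}$$

where the supremum runs over nonzero pairs of matrices of all sizes. It depends only on the law of $\omega$.

Call $Z$ a *column contraction* if $\sum Z_w^\top Z_w\le I$, and a *row contraction* if $\sum Z_wZ_w^\top\le I$. Write $\Psi(X)=\sum Z_wXZ_w^\top$. Then $\|Z\|_\circ^2$ is the norm of $\Psi$ between Frobenius spaces.

**Lemma 1.**

*(a) The norm $\|\cdot\|_*$ is unchanged by transposition, orthogonal changes of basis and padding with zeros. Moreover $\|F\|_*\le(ab)^{1/4}|F|$ and $\|(F_w\otimes F'_{w'})_{w,w'}\|_*\ge\|F\|_*\|F'\|_*$.*

*(b) If $\Psi(\beta)\le\alpha$ and $\Psi^*(\alpha)\le\beta$ for some matrices $\alpha,\beta>0$, then $\|Z\|_\circ\le1$.*

*(c) For every $F$ there are a column contraction $U$ and a row contraction $V$ with $\langle F,U\rangle,\langle F,V\rangle\ge0$ and $\|F\|_*^2\le\langle F,U\rangle\langle F,V\rangle$.*

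*(d) If $\|(Z_0,Z_1)\|_\circ\le1$, there is a Borel matrix function $Y=Y(\omega)$ with $\mathbb EY=Z_0$, $\mathbb E[\omega Y]=Z_1$ and $\mathbb E\|Y\|^2\le\kappa$.*

**Proof.** (a) The quantity $\|\cdot\|_\circ$ has the stated invariances, does not increase under compression, and is multiplicative under tensor products. Also $|Z|^2=\langle I_a,\Psi(I_b)\rangle\le\sqrt{ab}\,\|Z\|_\circ^2$. The claims follow by duality.

(b) The map $\Psi^*\Psi$ preserves the order on complex Hermitian matrices, and $\Psi^*\Psi(\beta)\le\beta$. Its powers are therefore bounded on Hermitian matrices, hence on all matrices. Since it is self-adjoint, its norm is at most one.

(c) Choose $U$ and $V$ so that $\langle F,U\rangle$ and $\langle F,V\rangle$ are the trace norms of the block column and the block row formed by $F$. Suppose $\|Z\|_\circ<1$. A Neumann series gives positive definite solutions of $\alpha=I+\Psi(\beta)$ and $\beta=I+\Psi^*(\alpha)$.

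The tuple $(\alpha^sZ_w\beta^{-s})$ is a complex column contraction on the line $\operatorname{Re}s=1/2$, and a complex row contraction on $\operatorname{Re}s=-1/2$. The three-lines theorem gives $\langle F,Z\rangle^2\le\langle F,U\rangle\langle F,V\rangle$. Now take the supremum over $Z$.

(d) By (5), the functional $F_0+\omega F_1\mapsto\langle F,Z\rangle$ has norm at most $\sqrt\kappa$ on a subspace of the trace-norm-valued $L^2$ space. A Hahn–Banach extension is represented by an element $Y$ of the operator-norm-valued $L^2$ space. This $Y$ has the required moments. ∎

**Theorem 2.** *Under Assumption 1, $\sqrt2\le\kappa\le2$. Moreover, $\kappa=2$ if and only if $\omega$ takes exactly two values almost surely.*

**Proof. (Bounds)** Let $F_0,F_1$ be the standard basis columns of $\mathbb R^2$, and let $Z=2^{-1/4}F$. Then $\|Z\|_\circ=1$, $\langle F,Z\rangle^2=2\sqrt2$, and the denominator in (5) is $2$. Thus $\kappa\ge\sqrt2$.

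Let $\mu$ be the law of $e=(1,\omega)/\sqrt{1+\omega^2}$ under the probability density $(1+\omega^2)/2$. Write $F_e=e_0F_0+e_1F_1$, and use the same notation for other pairs. Then

$$\mathbb E\|F_0+\omega F_1\|_1^2=2\int\|F_e\|_1^2\,d\mu,\qquad \langle F,U\rangle=2\int\langle F_e,U_e\rangle\,d\mu .$$

Normalize so that $\int\|F_e\|_1^2\,d\mu=1$, and take $U,V$ from Lemma 1(c). Since $\|U_e\|,\|V_e\|\le1$, both $\langle F,U\rangle$ and $\langle F,V\rangle$ are at most $2\int\|F_e\|_1\,d\mu\le2$. Hence $\|F\|_*\le2$ and $\kappa\le2$.

**(Two values)** Suppose $\omega$ takes the values $t_1,t_2$ with probabilities $q_1,q_2$. The vectors $f^j=\sqrt{q_j}(1,t_j)$ form an orthonormal basis of $\mathbb R^2$. Take $F_i=Z_i=\operatorname{diag}(f_i^1,f_i^2)$ for $i=0,1$. Then $\|Z\|_\circ=1$, $\langle F,Z\rangle=2$ and $\|F_0+t_jF_1\|_1^2=1/q_j$. The ratio in (5) is at least $2$.

**(Converse)** Suppose $\kappa=2$, and take a normalized sequence with $\|F\|_*\to2$. Then $\langle F,U\rangle\to2$ and $\langle F,V\rangle\to2$. Consequently $\|F_e\|_1\to1$ in $L^2(\mu)$, and

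$$d(e):=2\|F_e\|_1-\langle F_e,U_e\rangle-\langle F_e,V_e\rangle\ge0$$

tends to zero in $L^1(\mu)$.

Fix $e$ and a singular value decomposition $F_e=\sum s_ju_jv_j^\top$. Define $\alpha_j,\beta_j\ge0$ by $\alpha_j^2=2-2\langle u_j,U_ev_j\rangle$ and $\beta_j^2=2-2\langle u_j,V_ev_j\rangle$. Then $\sum s_j(\alpha_j^2+\beta_j^2)=2d(e)$, and the contraction properties give

$$\sum_i|U_iv_j-e_iu_j|^2\le\alpha_j^2,\qquad \sum_i|V_i^\top u_j-e_iv_j|^2\le\beta_j^2 .$$

Let $f\in\mathbb R^2$ be a unit vector, and put $c=\langle f,e\rangle$. Then $|U_fv_j-cu_j|\le\alpha_j$ and $|V_f^\top u_j-cv_j|\le\beta_j$. Therefore $|U_fV_f^\top U_fv_j-c^3u_j|\le2\alpha_j+\beta_j$, and

$$\big|\langle F_e,U_fV_f^\top U_f\rangle-\langle f,e\rangle^3\|F_e\|_1\big|\le\sqrt{10\,d(e)\|F_e\|_1}.$$

The first term on the left is linear in $e$. Hence $\langle f,e\rangle^3$ is an $L^1(\mu)$ limit of linear forms, and so it equals a linear form on the support of $\mu$. These cubes span all cubic forms on $\mathbb R^2$.

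If the support contained three points, they would be pairwise nonparallel. Some cubic form would vanish at exactly two of them, which no linear form can do. Thus $\omega$ takes two values. ∎

### 4.2. Upper Bound for Linear Feedback

**Theorem 3.** *Under Assumptions 1 and 2, for arbitrary time-varying coefficients,*

$$\gamma_{\rm sf}\le\gamma_{\rm lin}\le\sqrt n\,\kappa^N\gamma_{\rm sf}.$$

**Proof.** Let $\gamma>\gamma_{\rm sf}$, and let the squared seminorms $p_k$ satisfy (2). For a matrix $M$ with $n$ rows, put $|M|_k=(\mathbb E\,p_k(M\mathbf g))^{1/2}$, where $\mathbf g$ is a standard Gaussian vector. This is a seminorm in $M$, and

$$|MY|_k\le\|Y\|\,|M|_k. \tag{6}$$

Indeed, if $\|Y\|\le1$, then $\mathbf g$ has the law of $Y\mathbf g'+(I-YY^\top)^{1/2}\mathbf g''$ with independent standard Gaussians. Jensen's inequality gives (6).

Take a minimizer in (4). Put $L_k=\Lambda_k^{1/2}$ and $M_k=\hat IL_k$ for $k<N$, and put $M_N=X_N^{1/2}$. The matrix inequalities in Corollary 1 give factorizations

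$$M_{k+1}=\hat A_kL_kZ_{k,0}+\hat C_kL_kZ_{k,1},$$

where $(Z_{k,0},Z_{k,1})$ is a column contraction. For $\varepsilon>0$, define

$$\sigma_N=I_n,\qquad \sigma_k=\sum_iZ_{k,i}\sigma_{k+1}Z_{k,i}^\top+\varepsilon I_{2n}.$$

Then $\|\sigma_k\|\le\operatorname{tr}\sigma_k\le n_\varepsilon:=n+2nN\varepsilon$.

The pair $\tilde Z_i=\sigma_k^{-1/4}Z_{k,i}\sigma_{k+1}^{1/4}$ satisfies Lemma 1(b) with $\alpha=\sigma_k^{1/2}$ and $\beta=\sigma_{k+1}^{1/2}$. Lemma 1(d) therefore supplies $Y$ with $\mathbb E\|Y\|^2\le\kappa$ and

$$M_{k+1}\sigma_{k+1}^{1/4}=\mathbb E\big[(\hat A_k+\omega\hat C_k)L_k\sigma_k^{1/4}\,Y\big].$$

Put $\varrho_k=|M_k\sigma_k^{1/4}|_k^2$. The triangle inequality, (6) and Cauchy–Schwarz give the first line below. The second follows from (2) at $\zeta=L_k\sigma_k^{1/4}\mathbf g$:

$$\begin{aligned}
\varrho_{k+1}&\le\kappa\,\mathbb E\big|(\hat A_k+\omega\hat C_k)L_k\sigma_k^{1/4}\big|_{k+1}^2\\
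&\le\kappa\big(\varrho_k+\sqrt{n_\varepsilon}\operatorname{tr}(\hat W_k\Lambda_k)\big).
\end{aligned}$$

The boundary conditions give $\varrho_0\le\sqrt{n_\varepsilon}\operatorname{tr}(G_0^{-1}X_0)$ and $\varrho_N\ge1/\gamma$. Since $\kappa\ge1$, iteration and (4) yield $1/\gamma\le\sqrt{n_\varepsilon}\,\kappa^N/\gamma_{\rm lin}$. Let $\varepsilon\downarrow0$ and $\gamma\downarrow\gamma_{\rm sf}$. ∎

**Remark 2.** If every $C_k$ vanishes, the same proof works with $\sigma_k=I$ and $Y=Z_{k,0}$. It then gives $\gamma_{\rm lin}=\gamma_{\rm sf}$. The gap is therefore caused by the martingale term.

### 4.3. Optimality of the Exponential Rate

We use the following estimate (Pajor and Tomczak-Jaegermann, 1986; Vershynin, 2018, Theorem 9.4.2). For every bounded $\mathcal K\subset\mathbb R^d$ and $1\le j<d$, some subspace of codimension $j$ meets $\mathcal K$ in a set of diameter at most $c_1j^{-1/2}\,\mathbb E\sup_{x\in\mathcal K}\langle\mathbf g,x\rangle$. Here $c_1$ is an absolute constant.

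**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for $r\ge b$, the space $\mathbb R^{b\times r}$ has a subspace of dimension at least $br/2$ on which $\|x\|_1^2\ge c_0b|x|^2$.*

**Proof.** The case $br=1$ is trivial. Otherwise apply the estimate to the trace-norm unit ball with $j=\lfloor br/2\rfloor$. The expectation is that of the operator norm of a Gaussian matrix, which is at most $\sqrt b+\sqrt r\le2\sqrt r$ (Vershynin, 2018, Theorem 7.3.1). ∎

Consider pairs $(\mathcal E,\pi)$, where $\mathcal E$ is a Euclidean space and $\pi$ is a squared seminorm on it. A *step* from $(\mathcal E,\pi)$ to $(\mathcal E',\pi')$ consists of a linear isometry $Z:\mathcal E'\to\mathcal E\oplus\mathcal E$ and a squared seminorm $p$ on $\mathcal E\oplus\mathcal E$ such that

$$\mathbb E\,p(x,\omega x)\le\pi(x),\qquad \pi'(x')\le p(Zx').$$

The target of a step may be restricted to a subspace, and $\pi'$ may be decreased. Both sides may be multiplied by a positive constant. Write $[d,g]$ for $(\mathbb R^d,g|\cdot|^2)$. Taking $Z=I$ and $p=g|\cdot|^2/2$ gives a step

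$$[d,g]\to[2d,g/2]. \tag{7}$$

The next lemma turns a closed chain of steps into a control system.

**Lemma 3.** *Suppose that $T$ steps lead from $[d,1]$ to $[d,g]$, and let $1<\lambda<g^{1/T}$. Then there is a time-invariant system with $G_0=Q=R=I$ and $S=0$ such that $\sup_N\gamma_{\rm sf}<\infty$ and $\gamma_{\rm lin}\ge\lambda^N$ for all $N$.*

**Proof.** Denote the pairs by $(\mathcal E_j,\pi_j)$, with $\mathcal E_T=\mathcal E_0$, and the data of the steps by $Z_j,p_j$. Add $\varepsilon2^{-j}|\cdot|^2$ to $\pi_j$ and $\varepsilon2^{-j-1}|\cdot|^2$ to $p_j$. The step inequalities remain valid, and every $p_j$ becomes a squared norm. For small $\varepsilon$, we have $\pi_T\ge\rho^T\pi_0$ with some $\rho>\lambda$.

Put $\mathcal E=\bigoplus_{j<T}\mathcal E_j$. Let $Z:\mathcal E\to\mathcal E\oplus\mathcal E$ act on the summand $\mathcal E_{j+1}$ by $Z_j$, with indices taken modulo $T$. This is an isometry. The squared norm $p(a,c)=\sum_{j<T}\rho^{-j}p_j(a_j,c_j)$ satisfies

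$$p(Zx)\ge\sum_{j<T}\rho^{-j}\pi_{j+1}(x_{j+1})\ge\rho\sum_{j<T}\rho^{-j}\pi_j(x_j)\ge\rho\,\mathbb E\,p(x,\omega x). \tag{8}$$

On $\mathbb R^n=\mathcal E\oplus\mathcal E$, with $m=n$, define

$$A=\sqrt\lambda\,Z(I\ \ 0),\qquad C=\sqrt\lambda\,Z(0\ \ I),\qquad B=I-ZZ^\top .$$

**(Nonlinear feedback)** By (8), $\mathbb E\,p((A+\omega C)^\top x)\le(\lambda/\rho)\,p(x-Bx)$. Since $\lambda<\rho$, the triangle inequality gives a constant $L$ with

$$\mathbb E\,p\big((A+\omega C)^\top x+v\big)\le p(x)+L(|Bx|^2+|v|^2).$$

Choose $t>0$ with $tL\le1$ and $tp\le|\cdot|^2$. Since $p$ is a squared norm, $tp\ge|\cdot|^2/\gamma$ for some $\gamma$. The constant sequence $tp$ then solves (2) for every $N$, so $\gamma_{\rm sf}\le\gamma$.

**(Linear feedback)** Put $X=ZZ^\top/\dim\mathcal E$. Then $\operatorname{tr}X=1$, $BX=0$, and

$$A^\top XA+C^\top XC=\lambda I/\dim\mathcal E\ge\lambda X .$$

Thus $X_k=\lambda^{k-N}X$ and $\Lambda_k=\operatorname{diag}(X_k,0)$ are feasible in (4), with value $\lambda^{-N}$. ∎

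It remains to construct chains with large gain. For $w\in\{0,1\}^T$, write $\omega^w=\prod_i\omega_i^{w_i}$, using $T$ independent copies of $\omega$. For a tuple indexed by such words, put $F(\omega)=\sum_w\omega^wF_w$.

**Lemma 4.** *For each $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $F=(F_w)_{w\in\{0,1\}^T}$ consist of $a\times b$ matrices, with $K=\|F\|_*>0$ and $\mathbb E\|F(\omega)\|_1^2\le1$. Suppose that all orthogonal projections $\Pi,\Pi'$ satisfy*

$$\|\Pi F\Pi'\|_*\le K\Big(\frac{\operatorname{rank}\Pi\cdot\operatorname{rank}\Pi'}{ab}\Big)^\delta. \tag{9}$$

*Then, for $r\ge b$, some chain of $T+2$ steps leads from $[ar,1]$ to $[br,\,cK^2\sqrt{a/b}\,]$.*

**Proof.** Put $\eta=(1-2^{-\delta})/3$ and $\varepsilon=\eta^{1/\delta}$. The matrix

$$\tau=\mathbb E\big[\|F(\omega)\|_1\,(F(\omega)F(\omega)^\top)^{1/2}\big]$$

has trace at most one. For any $a\times b$ matrix $\Phi$ and $x\in\mathbb R^{a\times r}$, polar decomposition and Cauchy–Schwarz give

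$$\|\Phi^\top x\|_1^2\le\|\Phi\|_1\operatorname{tr}\big(x^\top(\Phi\Phi^\top)^{1/2}x\big).$$

Let $\Pi$ be the spectral projection of $\tau$ for $[0,1/(\varepsilon a)]$. Then $\operatorname{rank}(I-\Pi)\le\varepsilon a$, and

$$\varepsilon a\,\mathbb E\|F(\omega)^\top\Pi x\|_1^2\le|x|^2. \tag{10}$$

Put $\mathcal E_0=\mathbb R^{a\times r}$ and $\mathcal E_{j+1}=\mathcal E_j\oplus\mathcal E_j$. Define

$$\pi_T\big((x_w)_w\big)=\varepsilon a\Big\|\sum_wF_w^\top\Pi x_w\Big\|_1^2,\qquad \pi_j(x)=\mathbb E\,\pi_{j+1}(x,\omega x).$$

By (10), $\pi_0\le|\cdot|^2$. With identity isometries, we obtain $T$ steps from $[ar,1]$ to $(\mathcal E_T,\pi_T)$.

Let $\Gamma$ be the block column with entries $\Pi F_w$, and put $s=\eta^2K^2/(b\sqrt{ab})$. Let $\Pi'$ be the spectral projection of $\Gamma^\top\Gamma$ for $[s,\infty)$, and let $b'$ be its rank. If $b'\le b/2$, then (9) and Lemma 1(a) give

$$\begin{aligned}
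K&\le\|(I-\Pi)F\|_*+\|\Pi F\Pi'\|_*+\|\Pi F(I-\Pi')\|_*\\
&\le\varepsilon^\delta K+2^{-\delta}K+(ab)^{1/4}\sqrt{bs}=(1-\eta)K,
\end{aligned}$$

which is impossible. Hence $b'>b/2$.

Let the columns of $U$ be the corresponding $b'$ left singular vectors of $\Gamma$. The map $x'\mapsto Ux'$ embeds $\mathbb R^{b'\times r}$ isometrically in $\mathcal E_T$, and $\pi_T(Ux')\ge\varepsilon as\|x'\|_1^2$. By Lemma 2, $\mathcal E_T$ has a subspace of dimension at least $br/4$ on which

$$\pi_T\ge\tfrac12c_0\varepsilon abs\,|\cdot|^2=\tfrac12c_0\varepsilon\eta^2K^2\sqrt{a/b}\;|\cdot|^2 .$$

Restrict to this subspace, apply (7) twice, and restrict to dimension $br$. This proves the lemma with $c=c_0\varepsilon\eta^2/8$. ∎

**Theorem 4.** *Let Assumption 1 hold, and let $1<\lambda<\kappa$. There is a time-invariant system (1), with $G_0=Q=R=I$ and $S=0$, such that*

$$\sup_N\gamma_{\rm sf}<\infty,\qquad \gamma_{\rm lin}\ge\lambda^N\quad\text{for every }N.$$

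*The system and its dimension depend on $\lambda$ and the noise law, but not on $N$.*

**Proof.** By (5), there is a pair $F$ of $D\times D$ matrices with $\mathbb E\|F_0+\omega F_1\|_1^2=1$ and $\kappa_0:=\|F\|_*^2>\lambda$. Choose $\delta\in(0,1)$ with $\kappa_0D^{-4\delta}>\lambda$.

The tensor power $\mathbf F=(F_{w_1}\otimes\dots\otimes F_{w_T})_w$ has $\mathbb E\|\mathbf F(\omega)\|_1^2=1$ and $\|\mathbf F\|_*^2\ge\kappa_0^T$. By compactness, we may maximize

$$\frac{\|\Pi\mathbf F\Pi'\|_*}{(\operatorname{rank}\Pi\cdot\operatorname{rank}\Pi')^\delta}$$

over nonzero orthogonal projections. Regard the maximizing compression as a tuple $F'$ of $a\times b$ matrices, and put $K=\|F'\|_*$. Comparison with $\Pi=\Pi'=I$ gives

$$K^2\ge(\kappa_0D^{-4\delta})^T .$$

Maximality gives (9), and compression does not increase the trace norm. Thus both $F'$ and its transpose satisfy the hypotheses of Lemma 4.

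Apply that lemma to each in turn, with $r=\max(a,b)$. We obtain $2T+4$ steps from $[ar,1]$ to $[ar,c^2K^4]$. Since $c$ does not depend on $T$, we have $(c^2K^4)^{1/(2T+4)}>\lambda$ for large $T$. Lemma 3 completes the proof. ∎

## 5. Numerical Example

The mechanism is already visible with $n=m=4$ and coefficients of period two. Let $\omega=\pm1$ with equal probabilities, and let $N$ be even. Take $G_0=Q_k=R_k=I$ and $S_k=0$. Put

$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Z_{\rm even}=\begin{pmatrix}1&0\\0&0\\0&0\\0&1\end{pmatrix},\qquad Z_{\rm odd}=\frac1{\sqrt2}\begin{pmatrix}I_2\\H\end{pmatrix}.$$

With $Z_k$ chosen by the parity of $k$, let

$$A_k=\tfrac34Z_k(I_2\ \ I_2),\qquad C_k=\tfrac34Z_k(I_2\ \ {-I_2}),\qquad B_k=I-Z_kZ_k^\top .$$

Set $\lambda=9/8$, and write $y=(y',y'')\in\mathbb R^2\times\mathbb R^2$. Then $y_k=\frac34Z_kw_k+B_ku_k$, where

$$w_k=\bar y_k'+z_k'+\bar y_k''-z_k''=y'_{k+1}\big|_{\omega_k=1}+y''_{k+1}\big|_{\omega_k=-1}.$$

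1. **Linear feedback.** The matrices $X_k=\frac12\lambda^{k-N}Z_kZ_k^\top$ and $\Lambda_k=\operatorname{diag}(X_k,0)$ are feasible in (4). Hence $\gamma_{\rm lin}\ge(9/8)^N$.

2. **A nonlinear feedback.** For even $k$, take $u_k=0$. For odd $k$, let $s_k$ be $w_k$ with each coordinate clipped to $[-r_k,r_k]$, where $r_k=(\sqrt2-1)|w_k|$. Take
$$u_k=\sqrt\lambda\,\big(s_k,\ H(w_k-s_k)\big).$$
Then $Z_k^\top u_k=\frac34w_k$, so $y_k=u_k$. Clipping as a way to spread a vector evenly over a frame is also used by Lyubarskii and Vershynin (2010).

3. **Decay.** Write $|\cdot|_\infty$ for the maximum norm. For odd $k$, the $\ell^1$ norm of $w_k-s_k$ is at most $\max(|w_k|-r_k,\sqrt2|w_k|-2r_k)=\sqrt2r_k$. Hence $|y_k|_\infty^2\le\lambda r_k^2$. For odd $k\le N-3$, we also have
$$\mathbb E|w_k|^2\le\lambda\,\mathbb E|w_{k+1}|_\infty^2\le4\lambda\,\mathbb E|y_{k+2}|_\infty^2 .$$
Together with $\mathbb E|w_{N-1}|^2\le4\mathbb E|\xi|^2$, this gives
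$$\mathbb E|y_{N-1-2j}|_\infty^2\le\lambda^{-1}\theta^{j+1}\,\mathbb E|\xi|^2,\qquad \theta=4\lambda^2(\sqrt2-1)^2\approx0.8686 .$$

4. **Guaranteed cost.** For odd $k$, $|u_k|^2=|y_k|^2\le4|y_k|_\infty^2$. For even $k<N$, $\mathbb E|y_k|^2\le4\lambda\,\mathbb E|y_{k+1}|_\infty^2$. Therefore
$$\gamma_{\rm sf}\le1+\Big(4+\frac8\lambda\Big)\frac\theta{1-\theta}<75 .$$

The bound $75$ holds for every even horizon. By comparison, $\gamma_{\rm lin}>111$ at $N=40$, and $\gamma_{\rm lin}>10^5$ at $N=100$.

The definition of state feedback matters in this example. A controller that was also told $\omega_{k-1}$ at an odd time $k$ could place the state in the half that $w_{k-1}$ ignores, using a linear law with random gains.

## 6. Conclusion

For homogeneous discrete-time BSLQ problems with positive definite weights and i.i.d. noise, nonlinear state feedback can guarantee an exponentially smaller cost than any linear state feedback. Over all dimensions, the largest exponential rate of this advantage is exactly the constant $\kappa$ in (5). It is at least $\sqrt2$ for every noise law, and it reaches the universal maximum $2$ only for two-point noise.

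Two questions remain open. For Gaussian noise we have proved $\sqrt2\le\kappa<2$, but we have not evaluated the supremum (5). We have also not determined the largest rate in a fixed state dimension.
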